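# Noisy Directional Learning in Auctions: Convergence to the Logit Equilibrium without a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study noisy directional learning in a large population whose members are randomly matched to compete for ranks. Values are private, bounded and possibly multidimensional, payments are smooth functions of the ordered bids, and everyone has the same positive error parameter. Surplus, less the error parameter times the mutual information between type and bid, is a Liapunov function for every such payment rule. From any bounded initial densities, the allocation converges exponentially to a limit that does not depend on the rule. When marginal payments are local, bids also converge, and the limit is a logit equilibrium. In first-price, second-price and all-pay auctions and in the traveler's dilemma, this equilibrium is unique and is approached at an exponential rate. Without locality, bids can cycle.

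*Keywords*: Noisy directional learning; auctions; logit equilibrium; Fokker–Planck equation; mutual information

*JEL classification*: C62; C73; D44

## I. Introduction

A small change in a bid can turn a loser into a winner, so auctions are among the games in which errors matter most. The logit equilibrium of McKelvey and Palfrey (1995) incorporates such errors. It has been applied to all-pay auctions by Anderson, Goeree and Holt (1998), to the traveler's dilemma by Capra, Goeree, Gomez and Holt (1999), and to first-price auctions by Goeree, Holt and Palfrey (2002). These applications presume that adjustment eventually brings players to the equilibrium.

Anderson, Goeree and Holt (2004), henceforth AGH, proposed a process that might do so. Each player climbs the gradient of expected payoff and is disturbed by normal shocks. AGH showed that the steady states are logit equilibria, and they constructed a Liapunov function for potential games. None of the three games just mentioned has a potential. This leaves a conspicuous gap, since the evidence for directional learning that motivated the model comes from the first-price auction experiment of Selten and Buchta (1998).

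This paper closes the gap for a single randomly matched population with quasi-linear payoffs, independent private values and a common error parameter $\nu>0$. There may be any number of players per match and any bounded distribution of values for the different ranks. We impose no single-crossing condition and no restriction on the size of $\nu$. There are three main results.

First, for every smooth payment rule, surplus minus $\nu$ times the mutual information between type and bid never decreases. The allocation converges exponentially, and its limit is the same for all payment rules. In particular, the logit equilibria of the standard auction formats allocate identically at every noise level, although bidders make mistakes and the item often goes to the wrong person.

Second, bids converge to a logit equilibrium whenever the payment rule is *local*. This means that the marginal payment at a bid depends on the bid distribution only through its value and density at that bid. Some such restriction is needed, as an example with periodic solutions shows.

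Third, under either of two sign conditions, a local rule has exactly one logit equilibrium, and convergence is exponential. The conditions cover first-price, second-price, uniform-price, pay-as-bid and all-pay auctions, the two-player war of attrition, Bertrand competition with unit demand, and the traveler's dilemma.

The idea is to follow a player's rank in the population instead of her bid. Two players who make the same bid face the same marginal payment. Payments therefore move them together, and only values and errors determine which of them gets ahead. Measured in ranks, the process solves an assignment problem, and the payment rule affects only the speed. Once ranks have settled, the bid distribution obeys a single equation in one spatial variable.

Earlier convergence results concern other processes. Bichler, Lunowa, Oberlechner, Pieroth and Wohlmuth (2025) show that the usual monotonicity and Minty conditions fail in first-price auctions. Ahunbay and Bichler (2024) and Bürgermeister *et al.* (2026) study time averages of learning in discretized auctions. The closest result is that of Bichler, Hierhager and Höhener (2026), who prove global convergence of noiseless gradient play in a class that includes first-price auctions. They obtain sharp rates and allow some correlation of types, which we do not. Their state, however, is an increasing pure strategy of a one-dimensional type, and noise destroys this ordering at once. For the noisy process, also called mean-field Langevin dynamics, Wang and Chizat (2026) and Seo, Shin, Monmarché and Choi (2026) prove local stability in monotone and zero-sum games. Mourrat and Pillaud-Vivien (2026) show that global convergence can fail in a zero-sum game on the real line.

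Several of our tools are borrowed. Local payoffs, and uniqueness conditions for them under complete information, are due to Anderson, Goeree and Holt (2002). Links between equilibrium and optimal transport appear in Blanchet and Carlier (2012) and Bayraktar and Zhang (2019). Our equation for ranks is a variable-speed relative of the flows for entropic transport introduced by Conforti, Lacker and Pal (2023) and Cancès, Matthes, Medina and Schmitzer (2024). Those flows are designed to preserve marginal distributions. Here the same structure arises from self-interested bidding.

Section II describes the model and the evolution of the allocation. Section III treats the convergence of bids, and Section IV concludes. Two technical proofs are in the Appendix.

## II. Evolution and Equilibrium with Private Values

A continuum of individuals is randomly matched in groups of $n\ge2$. Each has a permanent type $\theta$ from a probability space $(\Theta,\mu)$ and chooses a bid $x\in[0,1]$. Let $y_1\ge\dots\ge y_n$ be the ordered bids in a group, with ties broken at random. A player of type $\theta$ who finishes in position $k$ earns
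$$v_k(\theta)-\tau_k(y_1,\dots,y_n).$$
The values $v_k$ are bounded and measurable, and the payments $\tau_k$ are infinitely differentiable on $[0,1]^n$. We call this a *rank-order game*. Types may include labels that do not affect payoffs, so people with equal values need not start out alike.

Let $F_\theta(x,t)$ and $f_\theta(x,t)$ be the distribution and density of the bids of type $\theta$. The population as a whole has distribution $G=\int F_\theta\,d\mu$ and density $g$. A bid at quantile $q=G(x,t)$, which we call its *rank*, finishes in position $k$ with probability
$$P_k(q)=\binom{n-1}{k-1}(1-q)^{k-1}q^{n-k}.$$
Write $A_\theta=\sum_k v_k(\theta)P_k$ and $\alpha_\theta=A_\theta'$. Primes denote derivatives with respect to the bid or the rank, never time. With $T$ the expected payment, expected payoff is
$$\pi^e_\theta(x,t)=A_\theta(G(x,t))-T(x,t).\tag{1}$$

Raising a bid changes the payment in a given position, and it may also overtake a rival. Differentiating the integral over ordered bids that defines $T$ gives
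$$\pi^{e\prime}_\theta=a+\bigl(b+\alpha_\theta(G)\bigr)g,\tag{2}$$
where
$$\begin{aligned}
a&=-(n-1)!\sum_{k=1}^{n}\int_{y_k=x}\frac{\partial\tau_k}{\partial y_k}\prod_{l\ne k}g(y_l)\,dy_l,\\
b&=-(n-1)!\sum_{k=1}^{n-1}\int_{y_k=y_{k+1}=x}(\tau_k-\tau_{k+1})\prod_{l\ne k,k+1}g(y_l)\,dy_l ,
\end{aligned}\tag{3}$$
and the integrals run over ordered vectors $y$. Neither $a$ nor $b$ depends on $\theta$, and both are bounded by a constant that is independent of the density $g$.

Bids follow the AGH rule $dx=\pi^{e\prime}_\theta\,dt+\sigma\,dw$, with independent Wiener shocks and reflection at 0 and 1. With $\nu=\sigma^2/2>0$, the Fokker–Planck equation is
$$\frac{\partial F_\theta}{\partial t}=-\pi^{e\prime}_\theta f_\theta+\nu f_\theta',\qquad F_\theta(0,t)=0,\quad F_\theta(1,t)=1.\tag{4}$$
Its steady states are the logit equilibria, that is, the solutions of
$$f_\theta(x)=\frac{\exp(\pi^e_\theta(x)/\nu)}{\int_0^1\exp(\pi^e_\theta(y)/\nu)\,dy}\qquad\text{for all }\theta.\tag{5}$$

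Throughout, the initial densities $f_\theta(x,0)$ are jointly measurable and bounded uniformly in $(\theta,x)$, and are otherwise arbitrary. The letters $c$, $C$ and $\lambda$ denote positive constants that may depend on the game, on $\nu$ and on the initial densities, but not on $\theta$ or $t$.

The drift (2) contains the density itself, so one must first exclude the possibility that bids pile up at a point.

**Proposition 1.** *In every rank-order game, (4) has a unique bounded weak solution for all $t\ge0$. It is smooth and positive for $t>0$. For $t\ge1$ we have $c\le f_\theta\le C$, and each derivative of $f_\theta$ in $(x,t)$ is bounded uniformly in $(\theta,x,t)$.*

The proof is in the Appendix.

We now change variables from bids to ranks. Define $p_\theta$ by
$$f_\theta(x,t)=g(x,t)\,p_\theta(G(x,t),t).$$
Then $p_\theta(\cdot,t)$ is the density of the rank of type $\theta$, and
$$\int_0^1p_\theta\,dq=1\ \text{ for every }\theta,\qquad \int p_\theta\,d\mu=1\ \text{ for every }q.$$
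We call $p$ the *allocation*, since it determines the joint distribution of types and positions in a group. For $t\ge1$ it inherits the bounds in Proposition 1.

Let $m(q,t)=\int\alpha_\theta(q)p_\theta(q,t)\,d\mu$ be the average marginal value of rank among the players at rank $q$. Averaging (4) over types yields
$$\frac{\partial G}{\partial t}=-\bigl(a+(b+m(G,t))g\bigr)g+\nu g'.\tag{6}$$

Put $Q_\theta(q,t)=\int_0^qp_\theta$, so that $F_\theta(x,t)=Q_\theta(G(x,t),t)$. The chain rule gives $\partial_tQ_\theta=\partial_tF_\theta-p_\theta\,\partial_tG$. Substitute (4), (6) and $f_\theta'=g'p_\theta+g^2p_\theta'$. The terms in $a$, $b$ and $g'$ cancel, and we obtain
$$\frac{\partial Q_\theta}{\partial t}=-g^2p_\theta z_\theta,\qquad z_\theta=\alpha_\theta-m-\nu\frac{p_\theta'}{p_\theta},\tag{7}$$
where $g$ is evaluated at the bid whose rank is $q$. Since $Q_\theta(0,t)=0$ and $Q_\theta(1,t)=1$, $z_\theta$ vanishes at both ends. Also $\int p_\theta z_\theta\,d\mu=0$ at every rank.

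Equation (7) says that players drift upward in rank when they value rank more than their neighbors do. Payments enter only through the factor $g^2$, which records that overtaking is faster where bids are crowded. This suggests looking for a Liapunov function that involves values but not payments. Define
$$L=S-\nu I,\qquad S=\iint A_\theta\,p_\theta\,dq\,d\mu,\qquad I=\iint p_\theta\log p_\theta\,dq\,d\mu.\tag{8}$$
Here $S$ is surplus per player, gross of payments. The term $I$ equals $\iint f_\theta\log(f_\theta/g)\,dx\,d\mu$, the mutual information between type and bid.

**Proposition 2.** *In every rank-order game and for all $t>0$,*
$$\frac{dL}{dt}=\iint g^2p_\theta z_\theta^2\,dq\,d\mu\ \ge 0.\tag{9}$$

*Proof*: By (7), $\partial_tp_\theta=-(g^2p_\theta z_\theta)'$, with no flux at the ends. Differentiating (8) and integrating by parts,
$$\frac{dL}{dt}=\iint\Bigl(\alpha_\theta-\nu\frac{p'_\theta}{p_\theta}\Bigr)g^2p_\theta z_\theta\,dq\,d\mu=\iint(z_\theta+m)\,g^2p_\theta z_\theta\,dq\,d\mu.$$
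The term in $m$ vanishes because $\int p_\theta z_\theta\,d\mu=0$. Q.E.D.

Maximizing $L$ over allocations is an entropic transport problem. We use the following standard result; see Nutz (2022, Theorem 4.2). For a bounded measurable objective on a product of Polish probability spaces, this problem has a unique solution. Its log density is the objective divided by $\nu$, plus an integrable function of each variable separately. Applied to value vectors and ranks, the result gives an allocation
$$p^*_\theta(q)=\exp\Bigl(\frac{A_\theta(q)-u(\theta)-\psi(q)}{\nu}\Bigr).\tag{10}$$
The two marginal conditions read
$$e^{u(\theta)/\nu}=\int_0^1e^{(A_\theta-\psi)/\nu}dq,\qquad e^{\psi(q)/\nu}=\int e^{(A_\theta(q)-u(\theta))/\nu}d\mu,$$
and we use them to define $u$ and $\psi$ everywhere. They show that $u$ is bounded, that $\psi$ is smooth, and that $\psi'=m^*$, where $m^*=\int\alpha_\theta p^*_\theta\,d\mu$. The payment rule plays no part in this construction.

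Let $S_{\max}$ be the supremum of the expectation of $A_\theta(q)$ over joint distributions of $(\theta,q)$ with marginals $\mu$ and uniform. No symmetric strategy profile yields more surplus per player. Let $\Lambda=\sup_{\theta,\theta',q}|\alpha_\theta(q)-\alpha_{\theta'}(q)|$.

**Proposition 3.** *In every rank-order game,*
$$\sup_{\theta,q}|p_\theta(q,t)-p^*_\theta(q)|\le Ce^{-\lambda t}\qquad\text{for }t\ge1.$$
*In particular, every logit equilibrium has the allocation $p^*$, whatever the payment rule. The limiting surplus is at least $S_{\max}-\nu\log(1+\Lambda/\nu)$.*

*Proof*: Let $\ell_\theta=\log(p_\theta/p_\theta^*)$, $D_\theta=\int p_\theta\ell_\theta\,dq$ and $D=\int D_\theta\,d\mu$. From (10),
$$L=\int u\,d\mu+\int_0^1\psi\,dq-\nu D,\qquad z_\theta=m^*-m-\nu\ell_\theta'.\tag{11}$$
Let $M$ bound both $p$ and $p^*$ for $t\ge1$. The inequality $r\log(r/s)-r+s\ge(r-s)^2/(2M)$, valid for $r,s\in(0,M]$, gives
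$$\int_0^1(p_\theta-p^*_\theta)^2dq\le2MD_\theta.\tag{12}$$

Define $h_\theta(q)=\ell_\theta(q)-\nu^{-1}\int_0^q(m^*-m)-\kappa_\theta$, with $\kappa_\theta$ chosen so that $\int h_\theta\,dq=0$. Then $z_\theta=-\nu h_\theta'$. The difference $p-p^*$ integrates to zero against any function of $\theta$ alone or of $q$ alone. Moreover $\int p_\theta^*\ell_\theta\,dq\le0$ by Jensen's inequality. Hence, by (12),
$$D\le\iint(p_\theta-p_\theta^*)\ell_\theta=\iint(p_\theta-p_\theta^*)h_\theta\le(2MD)^{1/2}\Bigl(\iint h_\theta^2\Bigr)^{1/2}.$$
Poincaré's inequality, $\int h_\theta^2\,dq\le\int (h_\theta')^2\,dq$, now gives $D\le2M\nu^{-2}\iint z_\theta^2$. Since $g^2p_\theta\ge c$, equations (9) and (11) imply $dD/dt\le-cD$. So $D$ decays exponentially, and by (12) so does $\int(m-m^*)^2dq$.

To obtain a bound for each type, use (7) and (11):
$$\frac{dD_\theta}{dt}=\int_0^1g^2p_\theta(m^*-m-\nu\ell_\theta')\,\ell_\theta'\,dq\le-c\int_0^1(\ell_\theta')^2dq+C\int_0^1(m-m^*)^2dq.$$
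Repeating the previous argument for one type, with $\ell_\theta$ minus its mean in place of $h_\theta$, gives $D_\theta\le2M\int(\ell_\theta')^2dq$. Thus $D_\theta$ decays exponentially, uniformly in $\theta$. The functions $p_\theta-p_\theta^*$ are uniformly Lipschitz in $q$, so exponential decay in mean square implies exponential decay in the supremum norm, at a smaller rate. A logit equilibrium is a constant solution with bounded densities, so its allocation is $p^*$.

Finally, $\log p_\theta^*$ has slope at most $\kappa=\Lambda/\nu$ in absolute value. As $p^*_\theta$ integrates to one,
$$p_\theta^*\le\frac{\kappa}{1-e^{-\kappa}}\le1+\frac\Lambda\nu,\tag{13}$$
where the middle term is read as 1 if $\kappa=0$. Hence $A_\theta\le u+\psi+\nu\log(1+\Lambda/\nu)$. Integrating this against any admissible joint distribution gives $S_{\max}\le L(p^*)+\nu\log(1+\Lambda/\nu)$. Since $I\ge0$, we have $L(p^*)\le S(p^*)$. Q.E.D.

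The classical equivalence of auction formats, as in Myerson (1981), starts from the fact that they share an equilibrium allocation. Proposition 3 shows that this fact survives logit errors exactly. Payments acquire a correction. Comparing (5) with (10), any logit equilibrium satisfies
$$T(x)-T(0)=\int_0^{G(x)}m^*(q)\,dq-\nu\log\frac{g(x)}{g(0)}.$$
The integral is the familiar envelope term, evaluated at the average type at each rank. Only the density term depends on the format.

## III. Stability Analysis

The function $L$ is unchanged when all bids are subjected to the same increasing transformation. It therefore says nothing about the level of bids, and a second argument is required.

Call the payment rule *local* if the terms in (3) have the form $a(x,G(x))$ and $b(x,G(x))$ for fixed smooth functions $a(x,q)$ and $b(x,q)$ on $[0,1]^2$. By (3), it is enough that $\partial\tau_k/\partial y_k$ depend only on $y_k$, and that $\tau_k-\tau_{k+1}$ depend only on the tied bid when $y_k=y_{k+1}$. Subscripts $x$, $q$ and $r$ will denote partial derivatives.

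For a local rule, put
$$\beta(x,q)=b(x,q)+m^*(q),\qquad H(x,q,r)=\bigl(a(x,q)+\beta(x,q)r\bigr)r,$$
and let $N[G]=\nu G''-H(x,G,G')$. By Proposition 3, equation (6) becomes
$$\frac{\partial G}{\partial t}=N[G]+\eta,\qquad |\eta(x,t)|\le Ce^{-\lambda t}\quad(t\ge1),\tag{14}$$
where $\eta=(m^*-m)g^2$. We keep this $\lambda$ fixed in what follows.

Logit equilibria correspond one-to-one to the solutions of
$$N[G]=0,\qquad G(0)=0,\quad G(1)=1,\quad G'>0.\tag{15}$$
Indeed, an equilibrium has allocation $p^*$, so (6) reduces to (15). Conversely, given (15), the densities $f_\theta=g\,p_\theta^*(G)$ average to $g$. They satisfy $\nu f_\theta'/f_\theta=\nu g'/g+(\alpha_\theta-m^*)g=\pi_\theta^{e\prime}$, which is (5).

**Proposition 4.** *In every rank-order game with a local payment rule, for every $\nu>0$ and all bounded initial densities, $f_\theta(x,t)$ converges to a logit equilibrium, uniformly in $(\theta,x)$.*

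*Proof*: We construct a second Liapunov function by the method of Zelenyak (1968). We then show, by a length estimate of the kind used by Simon (1983), that the solution cannot wander along a continuum of equilibria. Write $\|\cdot\|$ for the $L^2(0,1)$ norm, and take $t\ge1$.

Choose $R$ larger than the bound on $g$. Extend $H$ from $[0,1]^2\times[0,R]$ to a smooth function with compact support in $\mathbb R^3$ that vanishes at $r=0$. The system $q'=r$, $\nu r'=H(x,q,r)$ then has a smooth global flow. Integrating along this flow gives a smooth positive solution $\rho$ of
$$\rho_x+r\rho_q+(H\rho)_r/\nu=0,\qquad\rho(0,q,r)=1.$$
Define
$$\Phi(x,q,r)=\int_0^r(r-s)\rho(x,q,s)\,ds,\qquad E[G]=\int_0^1\Phi(x,G,G')\,dx\ge0.$$
Then $\Phi_{rr}=\rho$ and $\Phi_q-\Phi_{xr}-r\Phi_{qr}=H\rho/\nu$. The second identity holds because both sides vanish at $r=0$ and have the same derivative in $r$. Consequently, the derivative of $E$ in a direction $h$ that vanishes at the endpoints is $-\nu^{-1}\int\rho\,N[G]\,h\,dx$.

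Along the solution, $\rho$ lies between positive constants, so (14) gives
$$\frac{dE}{dt}=-\frac1\nu\int_0^1\rho\,N(N+\eta)\,dx\le-c\|N\|^2+Ce^{-2\lambda t}.$$
It follows that $E$ tends to a limit $E_\infty$ and that $\|N\|^2$ is integrable over time. Its time derivative is bounded by Proposition 1, so $\|N\|\to0$. Set
$$\delta(t)^2=\|N\|^2+e^{-2\lambda t},\qquad Y(t)=E[G(\cdot,t)]-E_\infty+Ke^{-2\lambda t}.$$
For a sufficiently large constant $K$,
$$\frac{dY}{dt}\le-c\delta^2,\qquad\|\partial_tG\|\le C\delta.\tag{16}$$
Since $Y$ decreases strictly to zero, it is positive.

Let $\Gamma_s$ solve $\nu\Gamma''=H(x,\Gamma,\Gamma')$ with $\Gamma(0)=0$ and $\Gamma'(0)=s$. Put $s(t)=g(0,t)$. Gronwall's inequality in the variable $x$ gives
$$\|G(\cdot,t)-\Gamma_{s(t)}\|_{C^1}\le C\|N\|\to0.\tag{17}$$
The limit points of $s(t)$ form a compact interval $\Sigma$. For each $s\in\Sigma$, the function $\Gamma_s$ is a $C^1$ limit of $G(\cdot,t)$ along a sequence of times. It therefore takes values in $[0,1]$, has slope in $[c,R]$, solves (15), and satisfies $E[\Gamma_s]=E_\infty$.

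Consider a time at which $s(t)\in\Sigma$. Then $\Gamma_{s(t)}$ is a critical point of $E$ with the same boundary values as $G$. Taylor's formula and (17) give $|E[G]-E_\infty|\le C\|N\|^2$, and so $Y\le C\delta^2$. Together with (16), this yields
$$\|\partial_tG\|\le-C\,\frac{d}{dt}\sqrt Y.\tag{18}$$
Because $\sqrt Y$ is decreasing at all times, $\|\partial_tG\|$ has a finite integral over the set $\{t:s(t)\in\Sigma\}$.

Suppose that $\Sigma$ has interior points $s_1<s_2$. There are then infinitely many disjoint time intervals, tending to infinity, on which $s(t)$ passes from $s_1$ to $s_2$ within $[s_1,s_2]$. By (17), the distance between the initial and final values of $G$ on these intervals tends to $\|\Gamma_{s_1}-\Gamma_{s_2}\|>0$. This contradicts the finiteness of the integral.

Hence $\Sigma$ is a single point $s^*$, and $G\to G^*=\Gamma_{s^*}$ in $C^1$. By Proposition 3, $f_\theta=g\,p_\theta(G)$ converges uniformly to the logit equilibrium $g^*p_\theta^*(G^*)$. Q.E.D.

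Proposition 4 allows several equilibria. The next result gives conditions for uniqueness that concern the payment rule alone. They hold for all value distributions at once, because $m^*$ does not depend on $x$.

**Proposition 5.** *Suppose that the payment rule is local and satisfies one of the following conditions throughout $[0,1]^2$:*

*(i) $a_q\ge b_x$;*

*(ii) $a_x\le0$ and $b_x\le0$.*

*Then for every $\nu>0$ there is exactly one logit equilibrium. From all bounded initial densities, $f_\theta(x,t)$ converges to it at an exponential rate, uniformly in $(\theta,x)$.*

*Proof*: Existence follows from Proposition 4. For uniqueness, take two distinct solutions of (15). Let $X_i(q)$ be their inverses and let $\gamma_i(q)=g_i(X_i(q))$. Then
$$X_i'=1/\gamma_i,\qquad\nu\gamma_i'=a(X_i,q)+\beta(X_i,q)\gamma_i.\tag{19}$$
Distinct solutions have distinct initial slopes, say $\gamma_1(0)>\gamma_2(0)$. Thus $X_1<X_2$ on an interval $(0,q_1)$, where $q_1\le1$ is the next point at which they meet. At that point $\gamma_1(q_1)\le\gamma_2(q_1)$.

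Under (i), put $B(x,q)=\int_0^xa(y,q)\,dy$. By (19),
$$\nu(\log\gamma_i)'=\frac{d}{dq}B(X_i,q)+(\beta-B_q)(X_i,q).$$
The function $\beta-B_q$ is nonincreasing in $x$. Subtracting the two equations and integrating over $(0,q_1)$ gives $\gamma_1(q_1)/\gamma_2(q_1)\ge\gamma_1(0)/\gamma_2(0)>1$, a contradiction.

Under (ii), equation (19) gives $\nu(\gamma_1-\gamma_2)'\ge\beta(X_2,q)(\gamma_1-\gamma_2)$ on $(0,q_1)$. So $\gamma_1-\gamma_2$ is still positive at $q_1$, again a contradiction.

For the rate, we use the notation of the preceding proof. Let $\xi=(\partial\Gamma_s/\partial s)/g^*$, evaluated at $s^*$. Then $\xi(0)=0$ and $\xi'(0)>0$. Differentiate the equation for $\Gamma_s$ with respect to $s$ and with respect to $x$, and combine the results. This gives
$$\nu\xi''+a\xi'+(a_x+b_xg^*)\xi=0,$$
with coefficients evaluated at $(x,G^*(x))$. Equivalently,
$$(\nu\xi'+a\xi)'=(a_q-b_x)g^*\xi.$$
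Suppose that $\xi$ has a first zero $x_1\in(0,1]$, so that $\xi'(x_1)\le0$. Under (i), the second form gives $\xi'(x_1)\ge\xi'(0)>0$. Under (ii), the first form shows that $\xi'\exp(\int_0^xa/\nu)$ is nondecreasing on $[0,x_1]$. Both cases are contradictory, so $\xi(1)>0$.

The map $s\mapsto\Gamma_s(1)$ therefore has a nonzero derivative at $s^*$. For large $t$, (17) and $G(1,t)=1$ give
$$|s(t)-s^*|\le C\,|\Gamma_{s(t)}(1)-1|\le C\|N\|,$$
and hence $\|G-G^*\|_{C^1}\le C\|N\|$. So $Y\le C\delta^2$, and with it (18), holds at all large times. By (16), $Y$ decays exponentially. By (18), $\|G-G^*\|\le C\sqrt Y$. Interpolation with the derivative bounds of Proposition 1 gives exponential convergence in $C^1$, and Proposition 3 completes the proof. Q.E.D.

These conditions are easy to check. If each $\tau_k$ depends only on the player's own bid, then $T$ is a function of $(x,q)$, with $a=-T_x$ and $b=-T_q$, so (i) holds with equality. The table lists some examples. In it, $K<n$ units are sold, $W=P_1+\dots+P_K$ is the increasing probability of winning one, and payments not shown are zero.

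| Game | Payments | $a$ | $b$ | Condition |
|---|---|---|---|---|
| First-price ($K=1$), pay-as-bid | $\tau_k=y_k$, $k\le K$ | $-W$ | $-xW'$ | (i) |
| Second-price ($K=1$), uniform-price | $\tau_k=y_{K+1}$, $k\le K$ | $0$ | $-xW'$ | (i) |
| All-pay, any prizes | $\tau_k=y_k$, all $k$ | $-1$ | $0$ | (i) |
| War of attrition, $n=2$ | $\tau_1=\tau_2=y_2$ | $q-1$ | $0$ | (i) |
| Bertrand, unit demand | $\tau_n=-y_n$ | $(1-q)^{n-1}$ | $-(n-1)x(1-q)^{n-2}$ | (i) |
| Traveler's dilemma, $n=2$ | $\tau_1=\tau_2=-y_2$ | $1-q$ | $0$ | (ii) |

In the Bertrand game, $-v_n$ is the firm's private cost. In the traveler's dilemma, $v_2$ is the reward for the lower claim and $-v_1$ is the penalty for the higher one.

For the three standard auctions, the outcome of learning is close to equilibrium in the usual sense when errors are small. The bound does not depend on the distribution of values.

**Proposition 6.** *Consider a first-price, second-price or all-pay auction of one item, with any distribution of values on $[0,1]$ and with $\nu\le1$. At the limit of the learning process, no type can gain more than $\nu\log(9n/\nu^2)$ by bidding differently. The winner's expected value is within $n\nu\log(1+(n-1)/\nu)$ of the expected highest value.*

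The proof is in the Appendix.

We end this section by showing that locality cannot be dropped from Proposition 4. Take $n=2$, one type and zero values. Let $\varphi_j(x)=\sqrt2\cos(j\pi x)$, and let the payoff from bidding $x$ against $y$ be
$$U(x,y)=(\nu+\varepsilon)\bigl[\varphi_1(x)\varphi_1(y)+\varphi_2(x)\varphi_2(y)\bigr]-\varphi_1(x)\varphi_2(y)+\varphi_2(x)\varphi_1(y).$$
This is a rank-order game with $\tau_1=-U(y_1,y_2)$ and $\tau_2=-U(y_2,y_1)$. The drift vanishes at the endpoints, so (4) is a semilinear heat equation for $g$ with Neumann conditions. The uniform density is a steady state for every $\varepsilon$.

On perturbations with mean zero, the linearization has eigenvalue $-\nu j^2\pi^2$ on $\varphi_j$ for $j\ge3$. On the span of $\varphi_1$ and $\varphi_2$ it acts by the matrix
$$\pi^2\begin{pmatrix}\varepsilon&-1\\4&4\varepsilon\end{pmatrix}.$$
At $\varepsilon=0$, the simple eigenvalues $\pm2\pi^2i$ cross the imaginary axis with nonzero speed, and all others are negative. The linear part generates an analytic semigroup and has compact resolvent. The remainder is smooth from $H^1$ to $L^2$. These are the hypotheses of the Hopf bifurcation theorem of Crandall and Rabinowitz (1977). For suitable $\varepsilon$ near zero, there are therefore nonconstant periodic solutions close to the uniform density.

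## IV. Conclusion

Rank-order games generally lack a potential, but noisy directional learning in them still maximizes something. For every smooth payment rule it increases surplus net of an information term, and this determines the long-run allocation. When the rule is local, a second Liapunov function brings the bids to a logit equilibrium. In the standard auctions and the traveler's dilemma, that equilibrium is unique and attracts all bounded initial densities at every positive noise level.

The analysis also yields a prediction that can be tested without estimating the error parameter. If that parameter and the distribution of values are held fixed, a change of auction format should leave unchanged the long-run probability that a bidder with a given value wins. A systematic difference would be evidence against one of the assumptions.

Those assumptions limit what has been shown. We treat one continuum population, and not a fixed group of players in asymmetric roles. Risk aversion, private marginal costs of bidding and type-specific error parameters generally prevent the cancellation in (7). For rules that are not local, such as the generalized second-price auction, we obtain convergence of the allocation but make no claim about bids. Finally, our exponential rates are not uniform as the noise vanishes.

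## Appendix

### Proof of Proposition 1

We use two standard facts about linear equations.

First, suppose that $|B|\le K_0$, and consider $\partial_tf=\nu f''-(Bf)'$ with no flux at the endpoints. Its fundamental solution is a probability density in the forward variable and satisfies two-sided Gaussian bounds. This is the result of Aronson (1968), applied after extending $f$ evenly and $B$ oddly to the line. So densities remain densities. After any fixed positive lapse of time, they lie between positive constants that depend only on $K_0$, $\nu$ and that lapse.

Second, the heat equation with constant Dirichlet data satisfies $W^{2,1}_p$ and Schauder estimates up to the lateral boundary, away from the initial time; see Ladyzhenskaya, Solonnikov and Ural'tseva (1968, Ch. IV).

*Local existence and smoothness.* Let $k(t,x,y)$ be the Neumann kernel of $\partial_t-\nu\partial_x^2$. Bounded weak solutions of (4) are the bounded solutions of
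$$f_\theta(x,t)=\int_0^1k(t,x,y)f_\theta(y,0)\,dy+\int_0^t\!\!\int_0^1k_y(t-s,x,y)\,(\pi_\theta^{e\prime}f_\theta)(y,s)\,dy\,ds.$$
We have $\int|k_y|\,dy\le Ct^{-1/2}$ for $t\le1$. By (2) and (3), the map $f\mapsto\pi^{e\prime}f$ is Lipschitz on bounded sets in the supremum norm over $(\theta,x)$. The contraction principle gives a unique local solution, which continues as long as it remains bounded. By the first fact, each $f_\theta$ is a density and is positive for $t>0$.

While $f$ is bounded, $F_\theta$ solves the heat equation with the bounded source $-\pi_\theta^{e\prime}f_\theta$. The $W^{2,1}_p$ estimate makes $f_\theta$ Hölder continuous for $t>0$, uniformly in $\theta$. By (2) and (3), the source is as regular as $f$. Repeated use of the Schauder estimate then bounds all derivatives, in terms of a bound on $f$ over a preceding time interval.

*Bounds on the population density.* We use the two-point maximum principle of Kruzhkov (1967). Since $a$, $b$ and $m$ are bounded independently of the solution, (6) gives
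$$|\partial_tG-\nu G''|\le K(1+g)g\tag{A1}$$
for some $K>0$. Fix a small $t_0>0$, and choose $M>1$ with $1/M\le g(\cdot,t_0)\le M$. Define increasing functions $\omega_\pm$ on $[0,1]$ by $\omega_\pm(0)=0$ and
$$\nu\omega_\pm''=\mp2K(1+\omega_\pm')\omega_\pm',\qquad1+\omega_+'(0)=(1+M)e^{4K/\nu},\qquad\omega_-'(1)=1/M.$$
Then $0<\omega_-'\le1/M$. Also
$$\omega_+(s)=\frac{\nu}{2K}\log\frac{1+\omega_+'(0)}{1+\omega_+'(s)},$$
so $\omega_+'>M$ as long as $\omega_+<2$. Thus $\omega_+(s)\ge\min(Ms,2)$. In particular $\omega_-(1)<1<\omega_+(1)$, and the inequalities
$$\omega_-(x-y)\le G(x,t)-G(y,t)\le\omega_+(x-y),\qquad0\le y\le x\le1,\tag{A2}$$
hold at $t=t_0$. We claim that they persist.

Suppose that $Z=G(x,t)-G(y,t)-\omega_+(x-y)$ has a positive maximum over $y\le x$ and $t_0\le t\le t_1$. At the maximizer, $t>t_0$, $y<x$, $(y,x)\ne(0,1)$ and $\partial_tZ\ge0$.

If $x<1$, then $g(x,t)=\omega_+'$ and $G''(x,t)\le\omega_+''$, so (A1) gives $\partial_tG(x,t)<0$. If $x=1$, this time derivative is zero. Likewise, if $y>0$, then $g(y,t)=\omega_+'$ and $G''(y,t)\ge-\omega_+''$, so $\partial_tG(y,t)>0$. If $y=0$, this derivative is zero. At least one of the two points is interior, so $\partial_tZ<0$, a contradiction. The same argument, with all inequalities reversed, excludes a negative minimum when $\omega_-$ replaces $\omega_+$.

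Letting $y$ approach $x$ in (A2) gives $\omega_-'(0)\le g\le\omega_+'(0)$ for as long as the solution exists. The drift (2) is therefore uniformly bounded. The first linear fact now bounds every $f_\theta$ above and below for $t\ge2t_0$. So the solution is global, and the derivative bounds are uniform for $t\ge1$. Q.E.D.

### Proof of Proposition 6

Let $\theta\in[0,1]$ denote the value of the item and put $W(q)=q^{n-1}$. Then $\alpha_\theta=\theta W'$ and $\Lambda\le n-1$. Matching values monotonically with ranks gives the item to a bidder with the highest value, so $nS_{\max}$ is the expected highest value. The efficiency claim follows from Proposition 3.

We next show that the equilibrium density satisfies $g\le9/\nu$. Write $m^*=\bar\theta W'$, where $\bar\theta(q)=\int\theta\,p_\theta^*(q)\,d\mu\in[0,1]$. By (10), $\nu\bar\theta'$ equals $W'$ times the variance of $\theta$ at rank $q$, so $\bar\theta$ is nondecreasing. With $X$ and $\gamma$ as in (19), put $\phi=\nu\log\gamma$, so that $\phi'=a/\gamma+\beta$.

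Suppose that $\gamma$ attains a maximum $\gamma_*>9/\nu$ at $q_*$, and let $X_*=X(q_*)$. Put $d=2/\gamma_*$, so that $d<1$ and $3d<\nu\log2$. Let $J$ be the maximal interval around $q_*$ on which $\gamma>\gamma_*/2$. On $J$ we have $X'<d$, so $J$ cannot be all of $[0,1]$. If $\phi\ge\phi(q_*)-3d$ on the part of $J$ to one side of $q_*$, then $J$ must extend to the boundary on that side.

In the first- and second-price auctions, $|a|\le1$ and $\beta=(\bar\theta-X)W'$. For $q\in J$,
$$\phi(q)\ge\phi(q_*)+\int_{q_*}^q(\bar\theta-X_*)\,dW-2d.\tag{A3}$$
If $\bar\theta(q_*)\ge X_*$, the integral is nonnegative to the right of $q_*$, so $J$ reaches 1. Then $X_*\ge1-d$, and so $\bar\theta-X_*\le d$ everywhere. By (A3), $J$ also reaches 0, a contradiction. If $\bar\theta(q_*)<X_*$, the integral is nonnegative to the left, so $J$ reaches 0. Then $X_*\le d$ and $\bar\theta-X_*\ge-d$, so $J$ also reaches 1, again a contradiction.

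In the all-pay auction, $\phi(q)=\phi(0)+\int_0^q\bar\theta\,dW-X(q)$, and the integral is nondecreasing with values in $[0,1]$. To the right of $q_*$ in $J$ we thus have $\phi\ge\phi(q_*)-d$, so $J$ reaches 1 and $X_*\ge1-d$. It follows that $\phi(0)\ge\phi(q_*)-d$. Starting from $q=0$, as long as $\gamma>\gamma_*/2$ we have $\phi\ge\phi(0)-X\ge\phi(q_*)-2d$. Hence $\gamma>\gamma_*/2$ on all of $[0,1]$, a contradiction.

Thus $g\le9/\nu$, and (13) gives $f_\theta\le(9/\nu)(1+(n-1)/\nu)\le9n/\nu^2$. By (5),
$$\max_x\pi_\theta^e-\int_0^1\pi_\theta^ef_\theta\,dx=\nu\log\max_xf_\theta-\nu\int_0^1f_\theta\log f_\theta\,dx\le\nu\log\frac{9n}{\nu^2},$$
because $\int f\log f\ge0$ for every density on the unit interval. Q.E.D.

## References

Ahunbay, M. Ş. and Bichler, M. (2024), On the Uniqueness of Bayesian Coarse Correlated Equilibria in Standard First-Price and All-Pay Auctions, arXiv:2401.01185.

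Anderson, S. P., Goeree, J. K. and Holt, C. A. (1998), Rent Seeking with Bounded Rationality: An Analysis of the All-pay Auction, *Journal of Political Economy 106*, 828–853.

Anderson, S. P., Goeree, J. K. and Holt, C. A. (2002), The Logit Equilibrium: A Perspective on Intuitive Behavioral Anomalies, *Southern Economic Journal 69*, 21–47.

Anderson, S. P., Goeree, J. K. and Holt, C. A. (2004), Noisy Directional Learning and the Logit Equilibrium, *Scandinavian Journal of Economics 106*, 581–602.

Aronson, D. G. (1968), Non-negative Solutions of Linear Parabolic Equations, *Annali della Scuola Normale Superiore di Pisa 22*, 607–694.

Bayraktar, E. and Zhang, Y. (2019), Terminal Ranking Games, arXiv:1906.09628.

Bichler, M., Hierhager, P. and Höhener, J.-S. (2026), Global Last-Iterate Convergence of Symmetric Gradient Play in Möbius Pricing Games, arXiv:2611.28897.

Bichler, M., Lunowa, S. B., Oberlechner, M., Pieroth, F. R. and Wohlmuth, B. (2025), Beyond Monotonicity: On the Convergence of Learning Algorithms in Standard Auction Games, *Proceedings of the AAAI Conference on Artificial Intelligence 39*.

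Blanchet, A. and Carlier, G. (2012), Optimal Transport and Cournot–Nash Equilibria, arXiv:1206.6571.

Bürgermeister, J., Durmann, J., Bichler, M., Ahunbay, M. Ş., Pradelski, B. and Scarsini, M. (2026), Simultaneous Gradient Learning in First-Price Auctions, arXiv:2610.38487.

Cancès, C., Matthes, D., Medina, I. and Schmitzer, B. (2024), Continuum of Coupled Wasserstein Gradient Flows, arXiv:2411.13969.

Capra, C. M., Goeree, J. K., Gomez, R. and Holt, C. A. (1999), Anomalous Behavior in a Traveler's Dilemma?, *American Economic Review 89*, 678–690.

Conforti, G., Lacker, D. and Pal, S. (2023), Projected Langevin Dynamics and a Gradient Flow for Entropic Optimal Transport, arXiv:2309.08598.

Crandall, M. G. and Rabinowitz, P. H. (1977), The Hopf Bifurcation Theorem in Infinite Dimensions, *Archive for Rational Mechanics and Analysis 67*, 53–72.

Goeree, J. K., Holt, C. A. and Palfrey, T. R. (2002), Quantal Response Equilibrium and Overbidding in Private-Value Auctions, *Journal of Economic Theory 104*, 247–272.

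Kruzhkov, S. N. (1967), Nonlinear Parabolic Equations with Two Independent Variables, *Trudy Moskovskogo Matematicheskogo Obshchestva 16*, 329–346.

Ladyzhenskaya, O. A., Solonnikov, V. A. and Ural'tseva, N. N. (1968), *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, Providence, RI.

McKelvey, R. D. and Palfrey, T. R. (1995), Quantal Response Equilibria for Normal Form Games, *Games and Economic Behavior 10*, 6–38.

Mourrat, J.-C. and Pillaud-Vivien, L. (2026), Oscillating Solutions to the Mean-Field Langevin Descent-Ascent Flow, arXiv:2604.11134.

Myerson, R. B. (1981), Optimal Auction Design, *Mathematics of Operations Research 6*, 58–73.

Nutz, M. (2022), *Introduction to Entropic Optimal Transport*, lecture notes, Columbia University.

Selten, R. and Buchta, J. (1998), Experimental Sealed Bid First Price Auctions with Directly Observed Bid Functions, in D. Budescu, I. Erev and R. Zwick (eds.), *Games and Human Behavior*, Lawrence Erlbaum Associates, Mahwah, NJ.

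Seo, G., Shin, M., Monmarché, P. and Choi, B. (2026), Local Exponential Stability of Mean-Field Langevin Descent-Ascent and Associated Particle System, arXiv:2602.01564.

Simon, L. (1983), Asymptotics for a Class of Non-linear Evolution Equations, with Applications to Geometric Problems, *Annals of Mathematics 118*, 525–571.

Wang, G. and Chizat, L. (2026), Local Convergence of Mean-Field Langevin Dynamics: From Gradient Flows to Linearly Monotone Games, arXiv:2602.11999.

Zelenyak, T. I. (1968), Stabilization of Solutions of Boundary Value Problems for a Second Order Parabolic Equation with One Space Variable, *Differential Equations 4*, 17–22.
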